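# Conditional Numerical Representations and the Limits of Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drapeau and Jamneshan showed that a convex, monotone and upper Archimedean conditional preference order on a conditional Banach lattice is automatically upper semi-continuous. We ask when all such preferences are also numerically representable. For conditional $L^p$ cash flows, $1\le p<\infty$, this holds exactly when the terminal information is countably generated over the present one, up to null sets. Their representation result for cash flows therefore needs this additional hypothesis. For general lattices, separability is not necessary: over every atomless probability space we construct, in ZFC, a nowhere separable conditional Banach lattice on which all such preferences are representable. Convexity can be dropped if the information is nowhere separable, or if the continuum hypothesis holds. Under Martin's axiom $\mathrm{MA}_{\aleph_1}$, it can be dropped only for nowhere separable information. In particular, ZFC does not decide whether every nonseparable Banach lattice carries a monotone upper semi-continuous preference without a utility function.

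**Keywords:** Conditional Preferences, Utility Theory, Banach Lattices, Separability, Martin's Axiom

## 1. Introduction

To pass from a preference order to a utility function one usually needs a continuity assumption and a countability assumption. Rader's theorem [16], for instance, asks for upper semi-continuity and a second countable space. Neither assumption is easy to justify from observed behavior, so one would like to replace them by axioms with an economic meaning.

Drapeau and Jamneshan [5] do this for the first assumption. Their preferences are contingent on an algebra of events $\mathcal A$, and their utilities are $\mathcal A$-measurable random variables. They obtain upper semi-continuity from convexity, monotonicity and a one-sided Archimedean axiom [5, Proposition 6.3]. For square integrable cash flows they further assert, without any countability assumption, that these axioms yield a numerical representation [5, Proposition 6.4]. The present work studies how far the countability assumption can really be removed.

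Without monotonicity, the classical answer is negative. Estévez and Hervés [7] show that every nonseparable metric space carries a continuous preference without utility; see also Monteiro [15]. Bosi and Sbaiz [3] characterize the topologies for which all upper semi-continuous preferences are representable. De Pascale and Pegon [4] give a convex semi-continuous counterexample on a nonseparable Hilbert space. For monotone preferences, obstructions are known on particular spaces, such as $\ell^\infty$ over an uncountable set [11]. These results suggest that separability is always necessary. We find that this depends on the lattice and on the size of the information.

- *Cash flows.* Conditional separability is necessary on conditional $L^p$ spaces, $1\le p<\infty$, and on every square $X\times X$, even for convex preferences. In particular, the representation claim of [5, Proposition 6.4] fails as stated, and we give the weakest hypothesis on the filtration that restores it.
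- *Atomless information.* There is a nowhere separable conditional Banach lattice on which the three axioms imply representability.
- *Nowhere separable information.* There is such a lattice on which monotonicity and the Archimedean axiom alone suffice.
- *Other information.* The preceding example exists over every $\mathcal A$ under the continuum hypothesis. Under $\mathrm{MA}_{\aleph_1}$ it exists only over nowhere separable $\mathcal A$.

For trivial information, the last point shows that the monotone, upper semi-continuous analogue of the Estévez–Hervés theorem is independent of ZFC. We do not decide whether the convex example exists in ZFC for trivial information.

Our methods owe much to the set theory of nonseparable Banach spaces. The closest work is that of Koszmider [13]. He resolves uncountably many points into intervals and prescribes the behavior of pairs of splitting functions, to obtain consistently a nonseparable $C(K)$ without uncountable equilateral sets; he also excludes such spaces under Martin's axiom. Our lattice and its normal form are modeled on his, and related constructions appear in [12]. For preferences we need long cycles and binary trees instead of pairs, together with an argument that turns these patterns into a utility function. The idea of randomizing a countable tree comes from Todorčević's entangled sets [17]. The dichotomy used in Section 5 follows one of Baumgartner and Komjáth [2] for Boolean algebras.

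Section 2 fixes the setting. Section 3 treats cash flows, Section 4 constructs the nonseparable lattices, and Section 5 gives the converse under Martin's axiom. The longer proofs are in Appendix A.

## 2. Conditional Banach Lattices and Preference Orders

Let $(\Omega,\mathcal A,P)$ be a probability space and $\mathbf R=L^0(\mathcal A)$. Events and random variables are identified up to null sets. Unions, intersections, suprema and infima are the essential ones, so each is attained along a countable subfamily.

A *conditional Banach lattice* is an $\mathbf R$-module and vector lattice $X$, with $|\lambda x|=|\lambda||x|$, endowed with an $\mathbf R$-valued norm such that

- $\|\lambda x\|=|\lambda|\|x\|$, and $|x|\le|y|$ implies $\|x\|\le\|y\|$;
- elements can be concatenated along countable partitions of $\Omega$;
- $X$ is complete for convergence of the norm in probability.

Given concatenation, this completeness is equivalent to conditional completeness; see [6, 10]. For trivial $\mathcal A$ we recover the classical Banach lattices.

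For a conditional preference order on $X$, let $[x\succcurlyeq y]$ be the largest event on which $x\succcurlyeq y$. By [5, Definition 3.1 and Lemma 3.2], such an order amounts to a family of events satisfying
$$[x\succcurlyeq y]\cup[y\succcurlyeq x]=\Omega,\qquad [x\succcurlyeq y]\cap[y\succcurlyeq z]\subseteq[x\succcurlyeq z],$$
where $A\cap[x\succcurlyeq y]$ depends only on $1_Ax$ and $1_Ay$. We write $[y\succ x]=[x\succcurlyeq y]^c$. A *numerical representation* is a conditional function $U:X\to\mathbf R$ with $[x\succcurlyeq y]=\{U(x)\ge U(y)\}$. The order is

- *monotone* if $x\ge y$ implies $x\succcurlyeq y$;
- *upper Archimedean* if $x\succcurlyeq y\succ z$ implies $y\succ\lambda x+(1-\lambda)z$ for some $\lambda\in\mathbf R$ with $0<\lambda<1$;
- *convex* if $x\succcurlyeq y$ implies $\lambda x+(1-\lambda)y\succcurlyeq y$ for all $\lambda\in\mathbf R$ with $0\le\lambda\le1$.

Each implication is required conditioned on every event. Under the non-triviality convention of [5, Remark 3.5], this follows by concatenation.

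**Definition 2.1.** A conditional preference order is *regular* if it is monotone and upper Archimedean. The lattice $X$ has property $(\mathrm R)$ if every regular order on $X$ has a numerical representation. It has property $(\mathrm R_c)$ if every convex regular order has one.

The automatic continuity argument of [5] does not need convexity.

**Lemma 2.2.** *Let $\succcurlyeq$ be regular and $y\succ x$ on $A$. There is $r\in\mathbf R$, strictly positive on $A$, such that $y\succ x'$ on $A\cap\{\|x'-x\|<r\}$ for every $x'\in X$.*

Thus the regular orders are exactly the monotone, conditionally upper semi-continuous ones. By [5, Theorem 7.3], a representable order of this kind also has a conditionally upper semi-continuous representation.

We call $X$ *separable on $A$* if some countable $Z\subseteq X$ satisfies $\inf_{z\in Z}\|x-z\|=0$ on $A$ for all $x\in X$. There is a largest such event. If it is $\Omega$, then $X$ is *conditionally separable*; if it is null, then $X$ is *nowhere separable*. Likewise, $\mathcal A$ is *separable on $A$* if its trace on $A$ is countably generated up to null sets, and *nowhere separable* if this holds for no non-null $A$.

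The conditional Rader theorem [5, Theorem 4.8] represents every conditionally upper semi-continuous order on a conditionally second countable space. Hence
$$X\text{ conditionally separable}\ \Longrightarrow\ (\mathrm R)\ \Longrightarrow\ (\mathrm R_c).\tag{2.1}$$
Our non-representable orders come from the next three lemmas.

**Lemma 2.3.** *Suppose that $X$ is separable on no non-null subevent of $A$. There is a family $(x_\alpha)_{\alpha<\omega_1}$ such that $\|x_\alpha-w\|\ge1$ on $A$ for all $w$ in the $\mathbf R$-span $Y_\alpha$ of $\{x_\beta:\beta<\alpha\}$.*

**Lemma 2.4.** *Let $\Phi$ be a set of maps $\phi:X\to\mathbf R_+$ satisfying $\phi(x)\le\phi(y)+\|(y-x)^+\|$. Suppose that for any $\phi,\psi\in\Phi$ there is an event on which $\phi\le\psi$ and off which $\psi\le\phi$. Then*
$$[y\succ x]=\bigcup_{\phi\in\Phi}\{\phi(y)=0<\phi(x)\}$$
*defines a regular order. It is convex if every $\phi\in\Phi$ is conditionally convex.*

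**Lemma 2.5.** *Let $L$ be uncountable, and for $l\in L$ let $v_l\succ w_l$ on a non-null event $A_l$. If $A_l\cap A_m\subseteq[w_l\succcurlyeq v_m]\cup[w_m\succcurlyeq v_l]$ for all $l\ne m$, then $\succcurlyeq$ has no numerical representation.*

## 3. Conditional Cash Flows

Let $\mathcal A=\mathcal A_0\subseteq\dots\subseteq\mathcal A_T$ be a filtration, with $P$ defined on $\mathcal A_T$, and let $1\le p<\infty$. Denote by $L^p(\mathcal A_s)$ the $\mathcal A_s$-measurable random variables with $E[|x|^p\,|\,\mathcal A]<\infty$. The cash flows form the conditional Banach lattice
$$X=\prod_{s=0}^TL^p(\mathcal A_s),\qquad \|x\|=\sum_{s=0}^TE[|x_s|^p\,|\,\mathcal A]^{1/p}.$$

**Theorem 3.1.** *For this lattice, each of $(\mathrm R)$ and $(\mathrm R_c)$ holds if and only if $\mathcal A_T$ is generated, up to null sets, by $\mathcal A$ and countably many events.*

*Proof.* Suppose that $\mathcal A$ and $C_1,C_2,\dots$ generate $\mathcal A_T$. Martingale convergence, applied on events where the conditional norm is bounded, shows that $\mathbf R$-combinations of indicators from the algebra generated by the $C_n$ are dense in $L^p(\mathcal A_T)$. The rational combinations therefore form a countable set $Z$ witnessing conditional separability. Each $L^p(\mathcal A_s)$ is then conditionally separable too: for $z\in Z$ and $n\ge1$, take an element of $L^p(\mathcal A_s)$ that realizes its distance to $z$ within $1/n$. Now apply (2.1).

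Conversely, suppose that the condition fails. Choose recursively $C_\alpha\in\mathcal A_T$, $\alpha<\omega_1$, not almost surely equal to any event of $\mathcal B_\alpha=\sigma(\mathcal A,C_\beta:\beta<\alpha)$. The convex maps
$$\phi_\alpha(x)=E\big[\,E[x_T\,|\,\mathcal B_\alpha]^-\,\big|\,\mathcal A\big]$$
increase with $\alpha$ by Jensen's inequality. By Lemma 2.4 they define a convex regular order.

Let $x^\alpha$ have terminal coordinate $1_{C_\alpha}-P[C_\alpha\,|\,\mathcal B_\alpha]$ and all other coordinates zero. This coordinate is nonzero and centered, so $A_\alpha=\{E[(x^\alpha_T)^-\,|\,\mathcal A]>0\}$ is non-null. For $\beta<\alpha$ we have $\phi_\alpha(x^\alpha)=0<\phi_\alpha(x^\beta)$ on $A_\beta$, so $x^\alpha\succ x^\beta$ there.

Among uncountably many non-null events, two have a non-null intersection. We can therefore choose $\beta_l<\beta_l'$, $l<\omega_1$, such that $A_{\beta_l}\cap A_{\beta'_l}$ is non-null and $\beta'_l<\beta_m$ for $l<m$. Lemma 2.5 applies to the pairs $x^{\beta_l'}\succ x^{\beta_l}$ on these intersections. ∎

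**Example 3.2.** Let $\mathcal A$ be trivial and let $\mathcal A_T$ be generated by uncountably many independent fair coins, say one for each member of a large population. For $p=2$, the order above satisfies all hypotheses of [5, Proposition 6.4], and it is non-trivial since $0\succ-1$. It has no numerical representation.

If there are two dates with the same commodity space, the $L^p$ structure is not needed.

**Theorem 3.3.** *For every conditional Banach lattice $X$, the square $X\times X$ has $(\mathrm R_c)$ if and only if $X$ is conditionally separable.*

*Proof.* We use the sum norm. Sufficiency follows from (2.1). If $X$ is not conditionally separable, apply Lemma 2.3 on a suitable non-null event $A$, and set
$$\phi_\alpha(u,v)=\inf_{w\in Y_\alpha}\big(\|(w-u)^+\|+\|(-w-v)^+\|\big).$$
These maps are convex and decrease with $\alpha$, so Lemma 2.4 gives a convex regular order. We have $\phi_\alpha(x_\beta,-x_\beta)=0$ for $\beta<\alpha$, whereas
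$$\phi_\alpha(x_\alpha,-x_\alpha)\ge\inf_{w\in Y_\alpha}\|x_\alpha-w\|\ge1\quad\text{on }A.$$
Thus $(x_\alpha,-x_\alpha)_{\alpha<\omega_1}$ is strictly decreasing on $A$, and Lemma 2.5 applies to its consecutive terms. ∎

## 4. Conditional Representations without Separability

In view of Section 3, one might expect both implications in (2.1) to be equivalences. They are not.

**Theorem 4.1.**

1. *If $\mathcal A$ is atomless, there is a nowhere separable conditional Banach lattice with $(\mathrm R_c)$.*
2. *If $\mathcal A$ is nowhere separable, there is one with $(\mathrm R)$.*
3. *Under the continuum hypothesis, there is one with $(\mathrm R)$ for every $\mathcal A$.*

By Theorem 3.3, the squares of these lattices fail $(\mathrm R_c)$. All three come from one construction.

Let $\Gamma$ be the countable alphabet of pairs $(\gamma,j)$, where $n\ge2$, $\gamma=(\gamma_1,\dots,\gamma_{n-1})$ is a list of rationals in $[0,1]$, and $j\in\mathbb Z/n\mathbb Z$. For distinct letters with the same list, put
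$$c\big((\gamma,j),(\gamma,m)\big)=\gamma_{j-m},$$
the index being read modulo $n$. For letters with different lists, put $c=0$.

Let $D$ be the set of finite words and $\Sigma=\Gamma^{\mathbb N}$. For a word $t$, let $D_t\subseteq D$ and $[t]\subseteq\Sigma$ be the sets of its extensions, with $t\in D_t$. Fix a probability $\nu$ on $\Gamma$ that charges every letter, and let $\mu=\nu^{\mathbb N}$.

For $s\in\Sigma$, define $h_s:D\to[0,1]$ as follows. If $d$ is an initial segment of $s$, then $h_s(d)=0$. Otherwise $h_s(d)=c(s_n,d_n)$, where $n$ is the first position at which $s$ and $d$ differ. Let $G$ be the rational span of the indicators $1_{D_t}$; it is a countable lattice and algebra containing $1$. Two facts follow from the definition:

- if $s\notin[t]$, then $h_s$ is a rational constant on $D_t$;
- if $s\in[t]$, then $1_{D\setminus D_t}h_s$ depends only on $t$, and it lies in $G$ because each $c(a,\cdot)$ has finite support.

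Let $(\theta_i)_{i\in I}$ be an uncountable family of $\mathcal A$-measurable, $\Sigma$-valued random variables. We call it *admissible* if $\theta_i\ne\theta_j$ almost surely for $i\ne j$, and each $\theta_i$ almost surely contains the letter $((1),0)$ infinitely often.

The families $(x(d))_{d\in D}$ in $\mathbf R$ with $\|x\|=\sup_d|x(d)|<\infty$ form a conditional Banach lattice. Inside it, let $X_0$ be the rational vector lattice generated by $G$ and the $h_{\theta_i}$, and put
$$X_\theta=\Big\{x:\inf_{z\in X_0}\|x-z\|=0\Big\}.$$
This is a closed sublattice and $\mathbf R$-submodule, stable under concatenation. It is therefore a conditional Banach lattice.

Let $\Psi$ be the countable set of continuous piecewise affine functions on $[0,1]$ with rational nodes and rational values at the nodes. A *shape* $\sigma$ of rank $k\ge0$ consists of $g\in X_\theta$, pairwise incomparable words $t_1,\dots,t_k$, and $\psi_1,\dots,\psi_k\in\Psi$. For $\mathbf i\in I^k$ we write
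$$z_{\mathbf i}=g+\sum_{l=1}^k1_{D_{t_l}}\psi_l(h_{\theta_{i_l}}),\qquad \theta_{\mathbf i}=(\theta_{i_1},\dots,\theta_{i_k}),\qquad O_\sigma=\prod_{l=1}^k[t_l].$$
The summands lie in $X_0$, since both composition with $\psi_l$ and restriction of a bounded element to $D_{t_l}$ can be written with rational lattice-linear operations. A shape is *basic* if $g\in G$. There are countably many basic shapes.

**Lemma 4.2.** *For admissible $\theta$, the lattice $X_\theta$ is nowhere separable. Moreover, for each $z\in X_0$ there is a countable partition of $\Omega$ such that, on each piece, $z=z_{\mathbf i}$ and $\theta_{\mathbf i}\in O_\sigma$ for some basic shape $\sigma$ and some $\mathbf i$.*

*Proof.* Let $i\ne j$. Where $\theta_i\in[t]$ and $\theta_j\notin[t]$, the function $h_{\theta_j}$ is constant on $D_t$, while $h_{\theta_i}$ takes both values $0$ and $1$ there. Hence $\|h_{\theta_i}-h_{\theta_j}\|\ge1/2$. For fixed $z$, the events $\{\|h_{\theta_i}-z\|<1/4\}$ are thus disjoint, and only countably many are non-null. Given a countable $Z$, some $i$ therefore satisfies $\inf_{z\in Z}\|h_{\theta_i}-z\|\ge1/4$ on $\Omega$.

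Write $z\in X_0$ as a lattice-linear expression in finitely many $1_{D_u}$ and in $h_{\theta_{i_1}},\dots,h_{\theta_{i_k}}$, with distinct indices. Partition $\Omega$ according to the initial segments $t_l$ of the $\theta_{i_l}$, taken at the least common length that exceeds all $|u|$ and makes them distinct. Fix a piece. On $D_{t_l}$, all arguments other than $h_{\theta_{i_l}}$ are fixed rational constants, so $z=\psi_l(h_{\theta_{i_l}})$ there for some $\psi_l\in\Psi$. Off $\bigcup_lD_{t_l}$, all arguments agree with fixed members of $G$. ∎

Now fix a regular order on $X_\theta$, a shape $\sigma$ of rank $k\ge1$, and a rational $\varepsilon>0$. A *box* is a set $O=\prod_l[u_l]\subseteq O_\sigma$. The event that $O$ is *steep* is
$$S_O=\bigcup_{\mathbf i,\mathbf j\in I^k}\{\theta_{\mathbf i}\in O,\ \theta_{\mathbf j}\in O\}\cap[z_{\mathbf j}\succ z_{\mathbf i}+\varepsilon].$$
Choose versions of these countably many events, and define the random closed set
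$$F(\omega)=O_\sigma\setminus\bigcup\{O:\omega\notin S_O\}.$$
Its graph is jointly measurable. It consists of the points of $O_\sigma$ all of whose boxes are steep.

**Lemma 4.3.** *Suppose that, for every shape of rank $k\ge1$ and every rational $\varepsilon>0$,*
$$\text{there is a countable }J\subseteq I\text{ with }P(\theta_{\mathbf i}\in F)=0\text{ for all }\mathbf i\in(I\setminus J)^k.\tag{4.1}$$
*Then $\succcurlyeq$ has a numerical representation.*

*Proof.* A *test* is a map $K:X_\theta\to\mathcal A$ with $K(x)\cap[y\succcurlyeq x]\subseteq K(y)$ for all $x,y$. Given $\varepsilon$, a family $\mathcal K$ of tests *detects $z$ on $B$* if
$$B\cap[y\succ z+\varepsilon]\subseteq\bigcup_{K\in\mathcal K}\big(K(y)\setminus K(z)\big)\qquad\text{for all }y.$$

*Step 1.* We show by induction on the rank that, for every $\sigma$ and $\varepsilon$, one countable family detects each $z_{\mathbf i}$ on $\{\theta_{\mathbf i}\in O_\sigma\}$. In rank $0$, the test $K(y)=[y\succ g]$ suffices.

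In rank $k\ge1$, attach to each box the test
$$K_O(y)=\bigcap_{\mathbf j\in I^k}\big(\{\theta_{\mathbf j}\notin O\}\cup[y\succ z_{\mathbf j}]\big).$$
The event $B=\{\theta_{\mathbf i}\in O\}\setminus S_O$ is disjoint from $K_O(z_{\mathbf i})$. For every $\mathbf j$ we have $z_{\mathbf i}+\varepsilon\succcurlyeq z_{\mathbf j}$ on $B\cap\{\theta_{\mathbf j}\in O\}$, so $B\cap[y\succ z_{\mathbf i}+\varepsilon]\subseteq K_O(y)$. The tests $K_O$ therefore detect $z_{\mathbf i}$ on $\{\theta_{\mathbf i}\in O_\sigma\setminus F\}$.

By (4.1), only tuples with some entry $i_l=j\in J$ remain. For each of the countably many pairs $(l,j)$, absorb the $l$-th summand into $g$ and add the tests given by the induction hypothesis.

*Step 2.* Enumerate as $K_1,K_2,\dots$ the tests obtained for all basic shapes and rational $\varepsilon>0$, and put
$$U(x)=\sum_{n\ge1}2^{-n}1_{K_n(x)}.$$
Then $U(y)\ge U(x)$ on $[y\succcurlyeq x]$, term by term. In particular, $U$ is a conditional function.

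Let $y\succ x$ on a non-null event $B$. By Lemmas 2.2 and 4.2 we may shrink $B$, keeping it non-null, so that on $B$
$$y\succ x+3\varepsilon,\qquad\|x+\varepsilon-z_{\mathbf i}\|\le\varepsilon,\qquad\theta_{\mathbf i}\in O_\sigma$$
for a rational $\varepsilon>0$, a basic shape $\sigma$ and a tuple $\mathbf i$. Then $x\le z_{\mathbf i}$ and $y\succ z_{\mathbf i}+\varepsilon$ on $B$. By Step 1, some $K_n(y)\setminus K_n(z_{\mathbf i})$ meets $B$ in a non-null event. This event is disjoint from $K_n(x)$, so $U(y)>U(x)$ on it. Since $B$ was arbitrary, $U(y)>U(x)$ on $[y\succ x]$. ∎

The next two lemmas show that $F$ is small. The first rests on transitivity, the second on convexity.

**Lemma 4.4.** *Almost surely, $\mu^k(F)=0$.*

*Proof.* For $n$ large enough, choose rational lists $\gamma^1,\dots,\gamma^k$ of common length $n-1$ such that
$$\psi_l(\gamma^l_1)=\max\psi_l,\qquad\psi_l(\gamma^l_{n-1})=\min\psi_l,\qquad|\psi_l(\gamma^l_m)-\psi_l(\gamma^l_{m+1})|\le\varepsilon\quad(1\le m\le n-2).$$
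For a box $O=\prod_l[u_l]$ and $j\in\mathbb Z/n\mathbb Z$, let $O^j=\prod_l[u_l(\gamma^l,j)]$, where one letter is appended to each word.

Fix $l$ and drop it from the notation. For $s\in[u(\gamma,j)]$ and $s'\in[u(\gamma,j+1)]$ we claim that
$$\psi(h_s)\le\psi(h_{s'})+\varepsilon.\tag{4.2}$$
Off $\bigcup_mD_{u(\gamma,m)}$, the functions $h_s$ and $h_{s'}$ agree. On $D_{u(\gamma,j)}$ we have $h_{s'}=\gamma_1$, which maximizes $\psi$. On $D_{u(\gamma,j+1)}$ we have $h_s=\gamma_{n-1}$, which minimizes $\psi$. On each remaining set, the two values are consecutive entries of $\gamma$. This proves (4.2).

Suppose that $\bigcap_jS_{O^j}$ is non-null. On a smaller non-null event there are tuples $\mathbf i(j),\mathbf i'(j)$ with $\theta_{\mathbf i(j)},\theta_{\mathbf i'(j)}\in O^j$ and $z_{\mathbf i'(j)}\succ z_{\mathbf i(j)}+\varepsilon$. Since the $D_{t_l}$ are disjoint, (4.2) gives
$$z_{\mathbf i'(j)}\succ z_{\mathbf i(j)}+\varepsilon\ge z_{\mathbf i'(j-1)}\qquad\text{for all }j\in\mathbb Z/n\mathbb Z.$$
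This is a cycle of strict preferences, which is impossible.

Almost surely, then, every box $O$ has a sub-box $O^j$ disjoint from $F$. Its relative measure in $O$ is at least $\min_j\prod_l\nu(\gamma^l,j)>0$, independently of $O$. By Lévy's zero–one law, a set of positive measure has relative measure arbitrarily close to $1$ in some boxes. Hence $F$ is null. ∎

Choose a rational minimizer $q_l$ of $\psi_l$, and let $a_l^b=((q_l),b)$ for $b=0,1$. Fix $N\ge1$ with $\max\psi_l-\min\psi_l\le N\varepsilon$ for all $l$. A *fork* is a family $(\mathbf s^v)_{v\in\{0,1\}^N}$ in $O_\sigma$ for which there are words $w_{l,u}$, $u\in\{0,1\}^{<N}$, such that
$$s^v_l\in[w_{l,u}a_l^b]\qquad\text{whenever }v\text{ extends }ub.$$

**Lemma 4.5.** *If $\succcurlyeq$ is convex, then almost surely $F$ contains no fork.*

*Proof.* In a fork, $w_{l,u}$ is the longest common initial segment of the $s_l^v$ with $v$ extending $u$. So it extends $t_l$, and $w_{l,ub}$, when defined, extends $w_{l,u}a^b_l$. For $v=ub$ of length $N$, put $O^v=\prod_l[w_{l,u}a_l^b]$. Any choice of points from these boxes is a fork with the same words. There are countably many systems of words, so it suffices to show that $\bigcap_vS_{O^v}$ is null.

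Otherwise, on a non-null event, there are tuples with $\theta_{\mathbf i(v)},\theta_{\mathbf j(v)}\in O^v$ and
$$y_v:=z_{\mathbf j(v)}\succ z_{\mathbf i(v)}+\varepsilon\qquad\text{for all }v.$$
Shrinking the event, fix $v$ such that $y_v$ is least preferred among these finitely many elements. Let $v^m$ be $v$ with its $m$-th digit changed. We claim that
$$\frac1N\sum_{m=1}^Ny_{v^m}\le z_{\mathbf i(v)}+\varepsilon.\tag{4.3}$$

Fix $l$ and drop it from the notation. Let $s$ and $s^m$ be the $l$-th coordinates of $\theta_{\mathbf i(v)}$ and $\theta_{\mathbf j(v^m)}$, and let $w_m$ be their longest common initial segment. Then $s\in[w_ma^{v_m}]$ and $s^m\in[w_ma^{1-v_m}]$. The functions $h_s$ and $h_{s^m}$ agree off $D_{w_ma^0}\cup D_{w_ma^1}$. On $D_{w_ma^{v_m}}$ we have $h_{s^m}=q$, which minimizes $\psi$. Therefore
$$\psi(h_{s^m})\le\psi(h_s)+N\varepsilon\,1_{D_{w_ma^{1-v_m}}}.$$
The words $w_ma^{1-v_m}$ leave $s$ at different positions, so these indicators have disjoint supports. Averaging over $m$ gives (4.3).

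By convexity, the average in (4.3) is weakly preferred to $y_v$. Monotonicity yields $z_{\mathbf i(v)}+\varepsilon\succcurlyeq y_v$, a contradiction. ∎

To prove Theorem 4.1, it remains to choose $\theta$ in advance so that (4.1) holds for every order under consideration. This is done in Appendix A.2.

## 5. Separable Information

Under Martin's axiom, the hypothesis of Theorem 4.1(2) cannot be weakened at all.

**Theorem 5.1.** *Assume $\mathrm{MA}_{\aleph_1}$. A conditional Banach lattice with $(\mathrm R)$ is separable on every event on which $\mathcal A$ is separable.*

The proof is in Appendix A.3. Together with Theorem 4.1 it gives the following.

**Corollary 5.2.**

1. *Under $\mathrm{MA}_{\aleph_1}$, a nowhere separable conditional Banach lattice with $(\mathrm R)$ exists if and only if $\mathcal A$ is nowhere separable.*
2. *Under $\mathrm{MA}_{\aleph_1}$, over the Lebesgue unit interval, $(\mathrm R_c)$ is strictly weaker than $(\mathrm R)$.*
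3. *If ZFC is consistent, it neither proves nor refutes that every nonseparable classical Banach lattice carries a monotone upper semi-continuous complete preference without a utility function.*

**Remark 5.3.** Under $\mathrm{MA}_{\aleph_1}$ the classical statement in (3) is true, whereas its conditional version is false over every nowhere separable $\mathcal A$. This does not conflict with the Boolean-valued transfer principle [1], which transfers theorems of ZFC.

## Appendix A. Technical Proofs

### A.1. Proofs of the Lemmas of Section 2

*Proof of Lemma 2.2.* Let $r=\inf\{\|x'-x\|:x'\succcurlyeq y\}$. By concatenation, $\|x'-x\|\ge r$ on $[x'\succcurlyeq y]$ for every $x'$, and there are $x_n\succcurlyeq y$ with $\|x_n-x\|\le r+4^{-n}$. Put
$$B=A\cap\{r=0\},\qquad e=\sum_{n\ge1}2^n1_B(x_n-x)^+.$$
On $B$ we have $x+e\ge x_1\succcurlyeq y\succ x$, so $y\succ x+\lambda e$ for some $\lambda>0$. On $B\cap\{2^n\lambda\ge1\}$, however, $x+\lambda e\ge x_n\succcurlyeq y$. Hence $B$ is null. ∎

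*Proof of Lemma 2.3.* Given $x_\beta$ for $\beta<\alpha$, let $d(x)=\inf_{w\in Y_\alpha}\|x-w\|$. The infimum is unchanged if $w$ ranges over the countable rational span. By hypothesis, the events $\{d(x)>0\}$ therefore cover $A$. Concatenation gives $x$ with $d(x)>0$ on $A$, and we take $x_\alpha=1_Ax/d(x)$. ∎

*Proof of Lemma 2.4.* By comparability, $\{\phi(y)=0<\phi(x)\}$ and $\{\psi(x)=0<\psi(y)\}$ are disjoint, which gives completeness. Moreover, $x\succcurlyeq y$ on $A$ means that $A\cap\{\phi(y)=0\}\subseteq\{\phi(x)=0\}$ for all $\phi$. Transitivity and the convexity assertion follow. Each $\phi$ is decreasing and satisfies $|\phi(x)-\phi(y)|\le\|x-y\|$, which gives monotonicity and locality.

Finally, partition $[y\succ z]$ into countably many events, on each of which $\phi(y)=0<\phi(z)$ for some $\phi$. On such an event take $\lambda=\phi(z)/(1+\phi(z)+\|x-z\|)$. Then $\phi(\lambda x+(1-\lambda)z)\ge\phi(z)-\lambda\|x-z\|>0$. ∎

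*Proof of Lemma 2.5.* A representation $U$ may be assumed to take values in $[0,1]$. The utility intervals of different pairs do not overlap, so every finite sum of the variables $1_{A_l}(U(v_l)-U(w_l))$ is at most $1$. Their expectations are then uncountably many positive numbers with bounded finite sums, which is impossible. ∎

### A.2. Proof of Theorem 4.1

By Lemmas 4.2 and 4.3, it suffices to find an admissible family for which (4.1) always holds. Tuples with a repeated entry can be ignored, since the $[t_l]$ are disjoint.

*Proof of (2).* By Maharam's theorem [14], $\Omega$ splits into countably many events, each with normalized measure algebra isomorphic to that of $\{0,1\}^\kappa$ for some uncountable $\kappa$. On each piece choose $\aleph_1$ independent variables with law $\mu$, and concatenate them. We obtain an independent family $(\theta_i)_{i<\omega_1}$ with law $\mu$, which is admissible.

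Fix a regular order, a shape and $\varepsilon$. For each $C$ in the countable algebra generated by the $S_O$, the variable $P[C\,|\,\theta_i,\ i<\omega_1]$ depends on countably many $\theta_i$. Let $J$ collect all these indices. Then $(\theta_i)_{i\notin J}$ is independent of the $\sigma$-algebra generated by the $S_O$. For a tuple of distinct indices outside $J$, Fubini's theorem and Lemma 4.4 give
$$P(\theta_{\mathbf i}\in F)=E[\mu^k(F)]=0.\qquad∎$$

*Proof of (3).* We use deterministic points, chosen as in Sierpiński's classical construction but in all finite dimensions. Enumerate the Borel null subsets of the spaces $(\Sigma^k,\mu^k)$, $k\ge1$, as $(M_\xi)_{\xi<\omega_1}$.

We choose $\theta_\alpha$, $\alpha<\omega_1$, recursively and maintain the following property: every section of $M_\xi$ obtained by fixing some coordinates at distinct points $\theta_\beta$ with $\beta\ge\xi$ is null. If all coordinates are fixed, this means that the tuple is not in $M_\xi$. At stage $\alpha$ only countably many sections, those with $\xi\le\alpha$, are concerned. By Fubini's theorem, almost every choice of $\theta_\alpha$ preserves the property. Almost every choice also preserves admissibility.

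Fix a regular order, a shape and $\varepsilon$. By Lemma 4.4 and Fubini's theorem, the Borel set $\{\mathbf s:P(\mathbf s\in F)>0\}$ is null. So it equals some $M_\xi$, and (4.1) holds with $J=\{\beta:\beta<\xi\}$. ∎

*Proof of (1).* Since $\mathcal A$ is atomless, there are independent $\Gamma$-valued variables $\xi_\rho$ with law $\nu$, indexed by the nonempty finite binary words. Let $I=\{0,1\}^{\mathbb N}$ and
$$\theta_r=(\xi_{r|1},\xi_{r|2},\dots),\qquad r\in I,$$
where $r|n$ is the initial segment of length $n$. Each $\theta_r$ has law $\mu$, and two of them have independent tails. The family is thus admissible.

Suppose that (4.1) fails for a convex regular order. We produce a fork in $F$ with positive probability.

*Step 1.* By recursion, there is an uncountable set $R\subseteq I^k$ of tuples, no two sharing an entry, such that each $B_{\mathbf r}=\{\theta_{\mathbf r}\in F\}$, $\mathbf r\in R$, is non-null. We shrink $R$ several times, keeping it uncountable.

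First arrange that $P(B_{\mathbf r})\ge\delta>0$, and that the $k$ entries of each tuple are distinguished by their first $n_1$ digits, with $\delta$ and $n_1$ fixed. With $N$ and $a_l^b$ as in Lemma 4.5, put
$$\kappa=\prod_{l=1}^k\big(\nu(a_l^0)\nu(a_l^1)\big)^{2^N-1}.$$
All $B_{\mathbf r}$ belong to the $\sigma$-algebra generated by the countably many $S_O$ and $\xi_\rho$. It is separable for the distance $P(B\triangle B')$. We may therefore assume that one event $B$ with $P(B)\ge\delta$ satisfies
$$P(B\triangle B_{\mathbf r})<2^{-N-2}\delta\kappa\qquad\text{for all }\mathbf r\in R.\tag{A.1}$$
By reverse martingale convergence and Kolmogorov's zero–one law, there is $n_0\ge n_1$ such that
$$|P(B\cap C)-P(B)P(C)|<\delta\kappa/2\qquad\text{for all }C\in\sigma(\xi_\rho:|\rho|>n_0).\tag{A.2}$$
Finally, arrange that $(r_1|n_0,\dots,r_k|n_0)$ is the same for all $\mathbf r\in R$.

*Step 2.* Every uncountable subset of $R$ contains two of its condensation points, and these differ in every coordinate. Taking small neighborhoods repeatedly, we obtain uncountable sets $R_u$, $u\in\{0,1\}^{\le N}$, with $R_\emptyset=R$ and $R_{ub}\subseteq R_u$, and binary words $\rho_{l,u,b}$, $|u|<N$, such that

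- the $l$-th entry of every tuple in $R_{ub}$ extends $\rho_{l,u,b}$;
- $\rho_{l,u,0}$ and $\rho_{l,u,1}$ have the same length and differ exactly in their last digit.

These words are longer than $n_0$. They are pairwise distinct: for fixed $l$ by the tree structure, and for different $l$ by their first $n_0$ digits. The event
$$C=\{\xi_{\rho_{l,u,b}}=a_l^b\text{ for all }l,u,b\}$$
therefore has probability $\kappa$, and (A.2) applies to it.

Choose $\mathbf r^v\in R_v$ for $v\in\{0,1\}^N$. By (A.1) and (A.2),
$$P\Big(C\cap\bigcap_vB_{\mathbf r^v}\Big)\ge\delta\kappa-\frac{\delta\kappa}2-\frac{\delta\kappa}4>0.$$
On this event, the points $\theta_{\mathbf r^v}$ lie in $F$ and form a fork. The word $w_{l,u}$ consists of the labels $\xi$ along the common part of $\rho_{l,u,0}$ and $\rho_{l,u,1}$. This contradicts Lemma 4.5. ∎

### A.3. Proof of Theorem 5.1

We use two standard consequences of $\mathrm{MA}_{\aleph_1}$; see [9]. First, $2^{\aleph_0}>\aleph_1$. Second, every uncountable subset of a ccc partial order has an uncountable subset all of whose finite parts have a common extension.

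Suppose that the conclusion fails. Then there is a non-null event $A$ on which $\mathcal A$ is separable, while $X$ is separable on no non-null subevent of $A$.

In Steps 1 and 2 we find a non-null $B\subseteq A$, an uncountable set $H$, elements $(x_\alpha)_{\alpha\in H}$ and events $\{\alpha\lhd\beta\}\subseteq B$ with two properties. On every finite subset of $H$, the relation $\lhd$ is almost surely a strict linear order on $B$. Moreover,
$$\|(x_\beta-x_\alpha)^+\|\ge1/8\qquad\text{on }\{\alpha\lhd\beta\}.\tag{A.3}$$

Call an $\mathbf R$-linear map $f:X\to\mathbf R$ a *price* if $f(x)\le\|x^+\|$ for all $x$. By the Hahn–Banach theorem for $L^0$-modules [8], an $\mathbf R$-linear map on a submodule that is dominated by an $\mathbf R$-sublinear map has a dominated extension. Applied to $\lambda x\mapsto\lambda\|x^+\|$, it shows that every $x$ admits a price with $f(x)=\|x^+\|$.

*Step 1.* Suppose first that, for every countable set $\mathcal F\ni0$ of prices, the events
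$$\Big\{\sup_{f\in\mathcal F}f(x)<\|x^+\|/2\Big\},\qquad x\in X,$$
cover $A$. By concatenation and normalization, choose recursively $x_\alpha$ and prices $f_\alpha$, $\alpha<\omega_1$, such that on $A$
$$f_\alpha(x_\alpha)=1,\qquad f_\beta(x_\alpha)\le1/2\quad\text{for }\beta<\alpha.$$
Then $\|(x_\beta-x_\alpha)^+\|\ge f_\beta(x_\beta-x_\alpha)\ge1/2$ on $A$ for $\beta<\alpha$. Take $B=A$, $H=\omega_1$, and let $\lhd$ be the reverse of the ordinal order.

*Step 2.* Otherwise, after shrinking $A$, there are prices $f_n$ with $\sup_nf_n(x)\ge\|x^+\|/2$ on $A$ for all $x$. Hence $\sup_n|f_n(x)|\ge\|x\|/4$ on $A$. Take $(x_\alpha)$ from Lemma 2.3.

Since $2^{\aleph_0}>\aleph_1$, there is $\eta\in\,]1/8,1/4[$ which is not an atom of the law of any $|f_n(x_\beta-x_\alpha)|$. For $\alpha\ne\beta$, almost surely on $A$ there is a least $n$ with $|f_n(x_\beta-x_\alpha)|>\eta$. Declare $\alpha\lhd\beta$ if $f_n(x_\beta-x_\alpha)>0$ for this $n$. This defines a random tournament on $A$ satisfying (A.3). It remains to make it transitive.

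For finite $p\subseteq\omega_1$, let $C_p\subseteq A$ be the event on which $\lhd$ is transitive on $p$. Let
$$\mathbb P=\{p:P(C_p)>P(A)/2\},$$
where larger sets are extensions. This family contains all singletons and is closed under subsets. We show that it is ccc.

The vectors $v_\alpha=(1_Af_n(x_\alpha))_n$ are distinct points of the space of $\mathbb R^{\mathbb N}$-valued random variables on $A$. With convergence in probability, this space has a countable base, because $\mathcal A$ is separable on $A$. By the choice of $\eta$, the comparison of $\alpha\ne\beta$ is almost surely decided by finitely many strict inequalities. So the event $\{\alpha\lhd\beta\}$ depends continuously, in probability, on $(v_\alpha,v_\beta)$.

Given $p=\{\alpha_1,\dots,\alpha_k\}\in\mathbb P$, put $\delta=P(C_p)-P(A)/2$. Choose disjoint basic open sets $V_i\ni v_{\alpha_i}$ such that
$$P\big(\{\beta\lhd\beta'\}\triangle\{\alpha_i\lhd\alpha_j\}\big)<\frac{\delta}{4k^2}\qquad\text{whenever }v_\beta\in V_i,\ v_{\beta'}\in V_j,\ i\ne j.$$
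Suppose that $q\in\mathbb P$ receives the same list $(V_1,\dots,V_k)$. Outside an event of probability less than $\delta$, the tournament on $p\cup q$ arises from the one on $p$ by replacing each vertex with one or two vertices. This preserves transitivity, so $p\cup q\in\mathbb P$. There are only countably many lists, and so $\mathbb P$ is ccc.

Applying $\mathrm{MA}_{\aleph_1}$ to the singletons gives an uncountable $H$ all of whose finite subsets lie in $\mathbb P$. The corresponding events $C_p$ are directed downwards, so their essential intersection $B$ has probability at least $P(A)/2$. We restrict $\lhd$ to $H$ and $B$.

*Step 3.* Since $X$ vanishes on no non-null subevent of $B$, there is $e\ge0$ with $\|e\|=1/16$ on $B$. On $B$, order $L=H\times\{0,1\}$ lexicographically. Off $B$, let $\lhd$ be empty. Put $x_{(\alpha,b)}=x_\alpha+be$. By (A.3),
$$\|(x_m-x_l)^+\|\ge1/16\qquad\text{on }\{l\lhd m\},\quad l,m\in L.$$
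Define
$$\phi_l(x)=\inf_{m\in L}\min\big\{1,\ \|(x_m-x)^+\|+1_{\{m\lhd l\}}\big\}.$$
We have $\phi_l\le\phi_{l'}$ on $\{l\lhd l'\}$, and all these maps agree off $B$. Lemma 2.4 therefore gives a regular order.

Clearly $\phi_{l'}(x_{l'})=0$. On $\{l\lhd l'\}$, every $m$ satisfies $m\lhd l'$ or $l\lhd m$, so $\phi_{l'}(x_l)\ge1/16$. Hence $x_{l'}\succ x_l$ on $\{l\lhd l'\}$. Lemma 2.5, applied on $B$ to the pairs $x_{(\alpha,1)}\succ x_{(\alpha,0)}$, shows that this order has no numerical representation. This contradicts $(\mathrm R)$. ∎

## References

[1] A. Avilés and J. M. Zapata. Boolean-valued models as a foundation for locally $L^0$-convex analysis and conditional set theory. *Journal of Applied Logics*, 5:389–420, 2018.

[2] J. E. Baumgartner and P. Komjáth. Boolean algebras in which every chain and antichain is countable. *Fundamenta Mathematicae*, 111:125–133, 1981.

[3] G. Bosi and G. Sbaiz. Upper semicontinuous utilities for all upper semicontinuous total preorders. *Mathematical Social Sciences*, 134:31–41, 2025.

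[4] L. De Pascale and P. Pegon. The quasi-convex Rockafellar theorem. arXiv:2610.20542, 2026.

[5] S. Drapeau and A. Jamneshan. Conditional preference orders and their numerical representations. *Journal of Mathematical Economics*, 63:106–118, 2016. Numbering as in arXiv:1410.5466.

[6] S. Drapeau, A. Jamneshan, M. Karliczek, and M. Kupper. The algebra of conditional sets and the concepts of conditional topology and compactness. *Journal of Mathematical Analysis and Applications*, 437:561–589, 2016.

[7] M. Estévez Toranzo and C. Hervés Beloso. On the existence of continuous preference orderings without utility representations. *Journal of Mathematical Economics*, 24:305–309, 1995.

[8] D. Filipović, M. Kupper, and N. Vogelpoth. Separation and duality in locally $L^0$-convex modules. *Journal of Functional Analysis*, 256:3996–4029, 2009.

[9] D. H. Fremlin. *Consequences of Martin's Axiom*. Cambridge University Press, 1984.

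[10] T. Guo. Relations between some basic results derived from two kinds of topologies for a random locally convex module. *Journal of Functional Analysis*, 258:3024–3047, 2010.

[11] C. Hervés-Beloso and P. K. Monteiro. Existence, continuity and utility representation of strictly monotonic preferences on continuum of goods commodity spaces. MPRA Paper 15157, 2009.

[12] P. Koszmider. On a problem of Rolewicz about Banach spaces that admit support sets. *Journal of Mathematical Analysis and Applications*, 350:550–561, 2009.

[13] P. Koszmider. Uncountable equilateral sets in Banach spaces of the form $C(K)$. *Israel Journal of Mathematics*, 224:83–103, 2018. arXiv:1503.06356.

[14] D. Maharam. On homogeneous measure algebras. *Proceedings of the National Academy of Sciences*, 28:108–111, 1942.

[15] P. K. Monteiro. Some results on the existence of utility functions on path connected spaces. *Journal of Mathematical Economics*, 16:147–156, 1987.

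[16] T. Rader. The existence of a utility function to represent preferences. *Review of Economic Studies*, 30:229–232, 1963.

[17] S. Todorčević. Remarks on chain conditions in products. *Compositio Mathematica*, 55:295–302, 1985.
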